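# TrendPipe: Optimal-Rate Full-Graph Training of Graph Convolutional Networks with Stale Features and Feature Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Graph Convolutional Network (GCN) on a partitioned graph requires an exchange of boundary features and feature gradients at every layer. PipeGCN hides this exchange behind computation by using values from the previous iteration, and its authors prove an $O(T^{-2/3})$ rate for the squared gradient norm. Accelerating such a pipeline is difficult: staleness can destabilize momentum, and stalling the pipeline to remove the staleness costs a factor proportional to the depth. We propose TrendPipe, which keeps PipeGCN's forward pass, backward pass and communication, and changes its smoothing rule and weight update. With Lipschitz second derivatives, TrendPipe converges at the dimension-free rate $O(T^{-8/7})$ without the stalling factor. With Hölder second derivatives of any order, it is still faster than $O(T^{-1})$. A matching lower bound for zero-respecting pipelined methods shows that both the exponent and the dependence on staleness are optimal.

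## 1 Introduction

GCNs (Kipf & Welling, 2017) compute a node's representation from those of its neighbors. When the graph is split across accelerators, each layer therefore needs features from other partitions in the forward pass and feature gradients from them in the backward pass. Waiting for these messages can take most of the training time.

PipeGCN (Wan et al., 2022) removes the wait by using the messages of the previous iteration. Its main theorem gives the rate $O(T^{-2/3})$, against $O(T^{-1})$ for gradient descent without staleness. (The theorem displays the gradient norm, but its proof bounds the squared norm. All rates in $T$ below refer to the squared norm.) Closing this gap would still leave pipelined training behind the best synchronous methods, which use momentum to reach $O(T^{-8/7})$ when the Hessian is Lipschitz.

This paper determines the best rate of pipelined training in that setting. Our contributions are:

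- We show that stale features and stale feature gradients are *reciprocal*: the derivative of PipeGCN's gradient estimate with respect to the weights of any earlier iteration is a symmetric matrix, when evaluated at a constant history.
- Using this symmetry, we design TrendPipe and prove that it finds a point with gradient norm $O(\varepsilon)$ in $O\big((\sqrt{L_f}+h\sqrt\delta)\,\rho^{1/4}\Delta\,\varepsilon^{-7/4}\big)$ iterations. Here $L_f$ and $\rho$ are the Lipschitz constants of the gradient and Hessian, $\Delta$ is the initial loss gap, and $\delta$ and $h$ measure the size and age of the stale part of the Hessian. *Staleness enters additively.*
- We prove a matching lower bound, and extend both bounds to Hölder Hessians.

## 2 Background and Related Works

**GCNs with Stale Features and Feature Gradients.** The closest work is Wan et al. (2022), whose pipeline and bounded-weight assumption we adopt. DIGEST (Chai et al., 2022) obtains the same exponent $2/3$ with periodic synchronization. SAT (Bai et al., 2023) learns to predict fresh embeddings. SNI-GNN (Yu et al., 2026) predicts them by a linear trend and treats the prediction error as a gradient bias in an $O(T^{-1/2})$ analysis. Predicting messages is thus an existing idea, but we know of no accelerated guarantee for it.

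**Accelerated Nonconvex Optimization.** With exact gradients and a Lipschitz Hessian, $\tilde O(\varepsilon^{-7/4})$ evaluations suffice (Carmon et al., 2017), and Li & Lin (2022) removed the logarithm. Marumo & Takeda (2024) treat Hölder Hessians. We borrow restarting, iterate averaging and undamped momentum from the last two papers. Zhou (2026) proved the matching $\Omega(\varepsilon^{-7/4})$ lower bound without staleness, and Zhang et al. (2026) proved it for randomized methods.

**Delay Compensation.** Arjevani et al. (2020) show that a fully delayed gradient multiplies the complexity of convex optimization by the delay. Kosson et al. (2020) use weight prediction in layer pipelines. Our filter is a case of Holt's (1957) trend smoothing, and our weight update is a case of aggregated momentum (Lucas et al., 2019). Extrapolation designed to limit energy drift is also used in molecular dynamics (Kolafa, 2004). The additive form of our bound resembles those of gradient sliding in convex optimization (Lan & Ouyang, 2022). Tab. 1 compares the guarantees.

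*Table 1: Iterations needed for gradient norm $O(\varepsilon)$ with an $L$-layer GCN, up to constant factors.*

| Method | Lipschitz derivatives | Iterations |
|---|---|---|
| PipeGCN (Wan et al., 2022) | gradient | $\varepsilon^{-3}$ |
| Gradient descent without staleness | gradient | $L_f\Delta\varepsilon^{-2}$ |
| Li & Lin (2022) on a stalled pipeline | gradient, Hessian | $L\sqrt{L_f}\,\rho^{1/4}\Delta\varepsilon^{-7/4}$ |
| **TrendPipe, and our lower bound** | gradient, Hessian | $(\sqrt{L_f}+h\sqrt\delta)\rho^{1/4}\Delta\varepsilon^{-7/4}$ |

## 3 The Proposed TrendPipe Framework

**Overview.** Let $\theta$ be the trainable weights and $\mathcal L(\theta)$ the full-graph loss. Let $m$ collect the buffers of received boundary features and feature gradients. One pipelined iteration computes a weight gradient $G(\theta,m)$ and sends messages $\Phi(\theta,m)$, which arrive in time for the next iteration. PipeGCN is the recursion
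$$\theta\leftarrow\theta-\eta G(\theta,m),\qquad m\leftarrow\Phi(\theta,m).$$
Appendix A.1 writes out both maps.

### 3.1 Bottlenecks in Accelerating PipeGCN

**Staleness destabilizes momentum.** Consider the scalar estimate $g_t=(\lambda-b)\theta_t+b\theta_{t-1}$, in which a part $b>0$ of the curvature is one iteration old. The heavy-ball method with momentum $\mu$ becomes
$$\theta_{t+1}=\theta_t+(\mu+\eta b)(\theta_t-\theta_{t-1})-\eta\lambda\theta_t .$$
This is unstable for $\mu>1-\eta b$, whereas acceleration uses $\mu\to1$ at a fixed learning rate.

**Stalling wastes iterations.** If the weights are frozen for $\tau=2(L-1)$ iterations, the next iteration returns the exact gradient. Any synchronous method can be run in this way, so the exponent $8/7$ alone is easy to obtain. However, each update then takes $2L-1$ iterations, however few edges are cut. Overlapping communication with computation saves at most a factor of two, so stalling forfeits the benefit of pipelining.

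### 3.2 The Proposed TrendPipe Method

TrendPipe makes two changes. First, it smooths the *trend* of the messages and adds this trend to the latest message. Slow motion of the weights then creates almost no error. Second, it keeps two momentum vectors. The undamped vector $p$ provides acceleration, and the damped vector $q$ absorbs the error created by fast motion.

**Algorithm 1: TrendPipe.** *Input:* initial weights $x$, learning rate $\eta$, smoothing rate $\beta$, phase length $K$, tolerance $\varepsilon$. Initially $m=0$.

1. Repeat $\tau$ times: $m\leftarrow\Phi(x,m)$. ▷ refill the buffers
2. Set $\theta_0\leftarrow x$ and $p,q,s\leftarrow0$.
3. For $t=0,\dots,K-1$:
   - $g\leftarrow G(\theta_t,m)$ and $\phi\leftarrow\Phi(\theta_t,m)$. ▷ one pipelined iteration
   - $s\leftarrow s+\beta(\phi-m)$, then $m\leftarrow\phi+s$. ▷ trend smoothing
   - $p\leftarrow p+g$ and $q\leftarrow(1-\beta)q+g$.
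   - $\theta_{t+1}\leftarrow\theta_t-\eta(p+q)$.
   - If $\|p\|>K\varepsilon$, set $x\leftarrow(\theta_t+\theta_{t+1})/2$ and go to line 1. ▷ restart
4. Return $\bar\theta=\frac1K\sum_{t<K}\theta_t$.

We call one execution of lines 1–3 a *phase*. Smoothing is done by the receiver and adds no communication. Refill iterations are included in all our counts.

### 3.3 TrendPipe's Convergence Guarantee

The Hessian splits by age as $\nabla^2\mathcal L=A_0+A_1+\dots+A_\tau$. Here $A_k$ is the derivative of PipeGCN's gradient estimate with respect to the weights used $k$ iterations earlier. Choose any $h\ge1$, and let $\delta$ satisfy
$$\sum_{k=1}^{\tau}e^{k/h}\|A_k\|\le\delta. \tag{1}$$
A finite $\delta$ exists for every $h$ and every partition.

**Theorem 3.1 (Convergence of TrendPipe, informal version).** *Suppose that the weights stay bounded, and that the activation and the loss have $\nu$-Hölder second derivatives, where $0<\nu\le1$. Let $\rho$ be the Hölder constant of $\nabla^2\mathcal L$. For small $\varepsilon$, TrendPipe returns $\bar\theta$ with $\|\nabla\mathcal L(\bar\theta)\|\le3\varepsilon$ after*
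$$O\Big(\big(\sqrt{L_f}+h\sqrt\delta\big)\,\Delta\,\rho^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}\Big) \tag{2}$$
*iterations, up to a lower-order term. The hidden constant is absolute.*

***The rate is therefore $O(T^{-(4+4\nu)/(4+3\nu)})$, which is $O(T^{-8/7})$ for $\nu=1$.*** The case $\nu=1$ covers sigmoid, tanh, softplus, GELU and SiLU activations with cross-entropy or squared loss. The formal statement and proof are in Appendix A.

The staleness term can be bounded from the partition. Write the propagation matrix as $P=P_{in}+P_{bd}$, the sum of its intra-partition and inter-partition parts, and put $\chi=\|P_{bd}\|/(\|P_{in}\|+\|P_{bd}\|)$. Let $\bar\Lambda$ be the bound on $\|\nabla^2\mathcal L\|$ obtained by multiplying the norms of the layers (Appendix B). Stalling gives the factor $(2L-1)\sqrt{\bar\Lambda}$.

**Corollary 3.2.** *For a suitable $h$, the factor $\sqrt{L_f}+h\sqrt\delta$ in (2) can be taken to be:*

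1. *$O\big((1+\chi L)\sqrt{\bar\Lambda}\big)$ in general;*
2. *$O(\sqrt{\bar\Lambda})$ for every depth and partition if $C_\sigma\|P\|_FB_W\le\frac12$, where $C_\sigma$ bounds $|\sigma'|$ and $B_W$ bounds the weights.*

The second condition is the normalization under which Wan et al. compute their constant.

### 3.4 Optimality of TrendPipe

A pipelined method evaluates $(G,\Phi)$ at one pair $(\theta,m)$ of its choice per iteration. Following Carmon et al. (2020), we call it *zero-respecting* if each coordinate of $\theta$, of $m$ and of the output stays zero until the same coordinate of an earlier $G$ or $\Phi$ has been nonzero. When started from zero, PipeGCN with any of its smoothing rules, with momentum or with Adam is of this kind, with or without stalling. So is TrendPipe.

**Theorem 3.3 (Lower bound, informal version).** *For all $h\ge1$ and $L_f\ge\delta$, every zero-respecting pipelined method needs a constant multiple of the count in (2) on some GCN with these parameters.*

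The restriction $L_f\ge\delta$ is mild, since raising $L_f$ to $\delta$ changes (2) by at most a factor of two. The hard GCN trains only its first layer, a case that Theorem 3.1 also covers. The proof is in Appendix C.

## 4 Conclusion

Pipelined GCN training can attain the optimal synchronous rate for Hölder Hessians. In the worst case, staleness replaces $\sqrt{L_f}$ by $\sqrt{L_f}+h\sqrt\delta$.

The result requires a modified update and more smoothness than Wan et al. assume. Like theirs, it excludes ReLU and sets its parameters from the problem constants. With Lipschitz third derivatives, stalling the method of Carmon et al. (2017) gives $\tilde O(\varepsilon^{-5/3})$, and we have not removed the stalling factor in that class. We report no experiments.

## A Convergence Proof

We first show that every $A_k$ is symmetric. We then write the gradient error as a linear filter applied to the weight increments, plus a small remainder. By symmetry, the work done by this error is covered by the energy stored in $p$ and dissipated in $q$. Hence every restart lowers the loss, and a phase without a restart yields a nearly stationary point.

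### A.1 Notations and Assumptions

Features and buffers carry the Frobenius norm. Operators, including $P_{in}$, $P_{bd}$ and $A_k$, carry the spectral norm. The vector $\theta$ collects the trainable matrices among $W^{(1)},\dots,W^{(L)}$, and some layers may be frozen.

The buffers are $m=(U^{(2)},\dots,U^{(L)},Y^{(L)},\dots,Y^{(2)})$. The input features never change, so we set $H^{(0)}=X$ and $U^{(1)}=P_{bd}X$. One iteration computes
$$
\begin{aligned}
Z^{(\ell)}&=(P_{in}H^{(\ell-1)}+U^{(\ell)})W^{(\ell)}, & H^{(\ell)}&=\sigma(Z^{(\ell)}),\\
J^{(L)}&=\nabla \mathrm{Loss}(H^{(L)}), & M^{(\ell)}&=J^{(\ell)}\circ\sigma'(Z^{(\ell)}),\\
J^{(\ell-1)}&=P_{in}^\top M^{(\ell)}W^{(\ell)\top}+Y^{(\ell)}, & G^{(\ell)}&=(P_{in}H^{(\ell-1)}+U^{(\ell)})^\top M^{(\ell)} .
\end{aligned}
$$
The map $G$ collects the $G^{(\ell)}$ of the trainable layers. The map $\Phi$ returns $P_{bd}H^{(\ell-1)}$ for the buffer $U^{(\ell)}$ and $P_{bd}^\top M^{(\ell)}W^{(\ell)\top}$ for the buffer $Y^{(\ell)}$. These are the equations of Wan et al. (2022, Appendix A.1).

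**Assumption A.1.** The functions $\sigma$ and $\mathrm{Loss}$ are twice differentiable, with locally $\nu$-Hölder second derivatives for some $\nu\in(0,1]$.

**Assumption A.2.** The weights produced by the algorithm lie in $\Theta=\{\theta:\|W^{(\ell)}\|_F\le B_W\text{ for all }\ell\}$.

Each of the $\tau$ blocks of $\Phi$ depends only on $\theta$ and on earlier blocks of $m$. Thus $\Phi(\theta,\cdot)$ has a unique fixed point $m^*(\theta)$, which is reached from any $m$ in $\tau$ steps. At this point the equations are ordinary backpropagation, so $G(\theta,m^*(\theta))=\nabla\mathcal L(\theta)$.

Let $\Phi_\theta,\Phi_m,G_\theta,G_m$ be the partial Jacobians at $(\theta,m^*(\theta))$. Then $\Phi_m^\tau=0$ and $Dm^*=(I-\Phi_m)^{-1}\Phi_\theta$. Define
$$A_0=G_\theta,\qquad A_k=G_m\Phi_m^{k-1}\Phi_\theta\quad(k\ge1).$$
The chain rule gives $\nabla^2\mathcal L=\sum_{k=0}^\tau A_k$.

Fix $h\ge1$, $\delta\ge0$ and $L_f,\rho>0$ such that, on $\Theta$, (1) holds and
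$$\|\nabla^2\mathcal L(\theta)\|\le L_f,\qquad \|\nabla^2\mathcal L(\theta)-\nabla^2\mathcal L(\theta')\|\le\rho\|\theta-\theta'\|^\nu .$$
Let $\Delta$ bound the initial loss minus $\min_\Theta\mathcal L$. Let $\mathcal M$ be a closed ball containing the unit neighborhood of $m^*(\Theta)$. Finally, let $\kappa_0$ bound the Jacobian of $(G,\Phi)$ and its $\nu$-Hölder constant on $\Theta\times\mathcal M$. All these constants are finite by compactness.

### A.2 Reciprocity of Stale Features and Feature Gradients

**Lemma A.1.** *Every $A_k$ is symmetric.*

*Proof.* For real $z$ put
$$A(z)=\sum_kz^kA_k=G_\theta+zG_m(I-z\Phi_m)^{-1}\Phi_\theta .$$
Thus $A(z)\dot\theta$ is the perturbation $\dot G$ obtained by linearizing one iteration subject to $\dot m=z\dot\Phi$. With $P_z=P_{in}+zP_{bd}$, this linearization is
$$
\begin{aligned}
\dot Z^{(\ell)}&=P_z\dot H^{(\ell-1)}W^{(\ell)}+PH^{(\ell-1)}\dot W^{(\ell)},\qquad \dot H^{(\ell)}=\sigma'(Z^{(\ell)})\circ\dot Z^{(\ell)},\\
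\dot M^{(\ell)}&=\dot J^{(\ell)}\circ\sigma'(Z^{(\ell)})+J^{(\ell)}\circ\sigma''(Z^{(\ell)})\circ\dot Z^{(\ell)},\\
\dot J^{(\ell-1)}&=P_z^\top\big(\dot M^{(\ell)}W^{(\ell)\top}+M^{(\ell)}\dot W^{(\ell)\top}\big),\\
\dot G^{(\ell)}&=(P_z\dot H^{(\ell-1)})^\top M^{(\ell)}+(PH^{(\ell-1)})^\top\dot M^{(\ell)},
\end{aligned}
$$
where $\dot H^{(0)}=0$ and $\dot J^{(L)}=\nabla^2\mathrm{Loss}\,\dot H^{(L)}$.

Mark a second perturbation by tildes. Substituting $PH^{(\ell-1)}\tilde W^{(\ell)}=\tilde Z^{(\ell)}-P_z\tilde H^{(\ell-1)}W^{(\ell)}$ gives
$$\langle\tilde W^{(\ell)},\dot G^{(\ell)}\rangle=\langle\dot J^{(\ell)},\tilde H^{(\ell)}\rangle-\langle\dot J^{(\ell-1)},\tilde H^{(\ell-1)}\rangle+\Sigma_\ell,$$
where
$$\Sigma_\ell=\big\langle J^{(\ell)}\circ\sigma''(Z^{(\ell)}),\dot Z^{(\ell)}\circ\tilde Z^{(\ell)}\big\rangle+\big\langle M^{(\ell)},P_z\dot H^{(\ell-1)}\tilde W^{(\ell)}+P_z\tilde H^{(\ell-1)}\dot W^{(\ell)}\big\rangle .$$
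Summing over $\ell$ yields
$$\langle\tilde\theta,A(z)\dot\theta\rangle=\nabla^2\mathrm{Loss}\,[\dot H^{(L)},\tilde H^{(L)}]+\sum_\ell\Sigma_\ell. \tag{3}$$
This is symmetric in the two perturbations for every real $z$, so each coefficient $A_k$ is symmetric. ∎

### A.3 Bounded Gradient Error and Its Work

Consider a phase that starts at $x$. From now on, all Jacobians and all $A_k$ are evaluated at $x$. Let $m_t$ be the buffers used at step $t$, and let $g_t,\phi_t,s_t,p_t,q_t$ be the values computed at that step. Put
$$v_t=\theta_{t+1}-\theta_t,\qquad y_t=\tfrac12(v_t+v_{t-1}),\qquad\bar q_t=\tfrac12(q_t+q_{t-1}).$$
For $t<0$, set $\theta_t=x$, $m_t=\phi_t=m^*(x)$ and $g_t=s_t=p_t=q_t=0$. After the refill, $m_0=m^*(x)$ too.

Let $w$ be the delay operator, $(wa)_t=a_{t-1}$. For a power series in $w$, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. This bounds its operator norm on both $\ell_2$ and $\ell_\infty$. With $\beta=1/(4h)$ and $\gamma=1-\beta$, define
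$$F=\frac{1-w}{1-\gamma w}=1-\beta\sum_{j\ge1}\gamma^{j-1}w^j,\qquad R=w(1+\beta F).$$
Then $\|F\|_1=2$, $\|R\|_1\le1+2\beta$ and $1-R=(1-w)F$.

Since $m_t=\phi_{t-1}+s_{t-1}$, the smoothing rule reads $s_t=\gamma s_{t-1}+\beta(\phi_t-\phi_{t-1})$. The updates of Algorithm 1 therefore become
$$m-m^*(x)=R\,(\phi-m^*(x)),\qquad q=Fp,\qquad v=-\eta(1+F)p. \tag{4}$$

Define the linear error $e$ by
$$e=-EFwv,\qquad E=\sum_{k\ge1}A_k(1+R+\dots+R^{k-1}).$$
Because $k\le he^{k/(2h)}$ and $(1+2\beta)^{k-1}\le e^{k/(2h)}$,
$$\|E\|_1\le S:=\sum_{k\ge1}k(1+2\beta)^{k-1}\|A_k\|\le h\delta. \tag{5}$$

**Lemma A.2.** *There is $\kappa\ge1$, depending only on $L$ and $\kappa_0$, with the following property. Suppose that $n<K$, that $\|v_t\|\le V$ for $t<n$, and that $KV\le r\le1/\kappa$. Then for $0\le t\le n$,*
$$g_t=\nabla\mathcal L(\theta_t)+e_t+d_t,\qquad\|d_t\|\le\kappa r^\nu V .$$

*Proof.* All estimates are uniform over $t\le n$, and $O(\cdot)$ hides constants depending only on $L$ and $\kappa_0$. By the formula for $Dm^*$, its norm and its Hölder constant are $O(1)$ on $\Theta$.

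Put $\xi_t=m_t-m^*(\theta_t)$ and $u_t=m^*(\theta_t)-m^*(\theta_{t-1})$, so $u_t=O(V)$. By (4) and $1-R=(1-w)F$,
$$\xi=R\big[\Phi(\theta,m^*(\theta)+\xi)-\Phi(\theta,m^*(\theta))\big]-Fu. \tag{6}$$
Block $i$ of the bracket depends only on the earlier blocks of $\xi$. If those are $O(V)$ and have joint norm at most one, then block $i$ of $\xi$ is $O(V)$. Since $V\le1/\kappa$, induction over the $\tau$ blocks gives $\xi_t=O(V)$ and $\|\xi_t\|\le1$ when $\kappa$ is large enough.

The points $(\theta_t,m_t)$ and $(\theta_t,m^*(\theta_t))$ thus lie within $O(r)$ of $(x,m^*(x))$. By Hölder continuity of the Jacobians, the bracket in (6) is $\Phi_m\xi+O(r^\nu V)$, and
$$u=(I-\Phi_m)^{-1}\Phi_\theta\,wv+O(r^\nu V),\qquad g_t-\nabla\mathcal L(\theta_t)=G_m\xi_t+O(r^\nu V).$$
Solve (6) using $(I-R\Phi_m)^{-1}=\sum_{i<\tau}R^i\Phi_m^i$, whose $\|\cdot\|_1$-norm is $O(1)$. This gives
$$g_t-\nabla\mathcal L(\theta_t)=-\Big(\sum_{i,j\ge0}R^iG_m\Phi_m^{i+j}\Phi_\theta\,Fwv\Big)_t+O(r^\nu V).$$
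Grouping the terms by $k=i+j+1$ identifies the first term as $e_t$. ∎

**Lemma A.3.** *If $\|v_t\|\le V$ for $t<n$, then*
$$\Big|\sum_{t=0}^n\langle e_t,y_t\rangle\Big|\le9S\eta^2\sum_{t=0}^{n-1}\|\bar q_t\|^2+\frac{2SV^2}\beta+SV\|v_n\| .$$

*Proof.* Let $v'_t=v_t$ for $t<n$ and $v'_t=0$ otherwise. Put $y'=\frac12(1+w)v'$ and $e'=-EFwv'$. Then $e'_t=e_t$ for $t\le n$, so
$$\sum_{t=0}^n\langle e_t,y_t\rangle=\sum_{t\ge0}\langle e'_t,y'_t\rangle+\tfrac12\langle e_n,v_n\rangle .$$
Since $\|e_n\|\le2SV$, the last term is at most $SV\|v_n\|$ in absolute value.

For the first term, substitute $w=\exp(i\omega)$ and write $\hat v=\sum_tv'_tw^t$. By Parseval's identity, the term is the mean over $\omega$ of
$$\operatorname{Re}\sum_{k\ge1}(\hat v^*A_k\hat v)\,(R^k-1)\,\frac{1+w}{2(1-w)} .$$
By Lemma A.1, $\hat v^*A_k\hat v$ is real. Also $(1+w)/(1-w)=i\cot(\omega/2)$, so only $\operatorname{Im}R^k$ contributes.

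On the unit circle, $(1-w)^2=-w|1-w|^2$. Hence $R=1+|1-w|^2w/(1-\gamma w)$, and
$$\operatorname{Im}R=|F|^2\sin\omega,\qquad|\operatorname{Im}R^k|\le k|R|^{k-1}|\operatorname{Im}R| .$$
Finally, $\frac12\sin\omega\cot(\omega/2)=|(1+w)/2|^2$. Applying Parseval's identity again gives
$$\Big|\sum_t\langle e'_t,y'_t\rangle\Big|\le S\sum_t\|(Fy')_t\|^2 .$$

For $t<n$, (4) gives $(Fy')_t=-\eta((1+F)\bar q)_t$. The filter $1+F$ is causal with norm at most $3$, so these squared norms sum to at most $9\eta^2\sum_{t<n}\|\bar q_t\|^2$.

For the remaining terms, $\|y'_t\|\le V$ for all $t$, and $y'_t=0$ for $t>n$. Therefore $\|(Fy')_n\|\le2V$ and $\|(Fy')_{n+j}\|\le\gamma^{j-1}V$ for $j\ge1$. Their squares sum to at most $(4+1/\beta)V^2\le2V^2/\beta$. ∎

### A.4 Proof of the Main Theorem

**Theorem A.4 (Convergence of TrendPipe, formal).** *Under Assumptions A.1 and A.2, choose*
$$\eta=\frac1{9L_f+700h^2\delta},\qquad\beta=\frac1{4h},\qquad r=\Big(\frac\varepsilon\rho\Big)^{\frac1{1+\nu}},\qquad K=\big\lfloor(3\eta\rho r^\nu)^{-1/2}\big\rfloor .$$
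*Suppose that*
$$K\ge\max(1,\tau),\qquad\kappa r\le1,\qquad72\,\eta Kr^\nu(\rho+\kappa)\le1. \tag{7}$$
*Then Algorithm 1 returns $\bar\theta$ with $\|\nabla\mathcal L(\bar\theta)\|\le3\varepsilon$, and its number of iterations satisfies*
$$T\le28\sqrt{9L_f+700h^2\delta}\;\Delta\,\rho^{\frac1{2+2\nu}}\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+2K .$$

As $\varepsilon\to0$, we have $K\asymp r^{-\nu/2}$ and $Kr^\nu\to0$. Thus (7) holds below a threshold that depends only on $L,\kappa_0,\eta,\rho,\nu$, and the term $2K$ is of lower order.

*Proof.* Put $V=3\eta K\varepsilon$ and $\zeta=\eta S/\beta$. The choice of $K$ gives $KV\le r$, and (5) gives $\zeta\le4\eta h^2\delta\le1/175$. By (4),
$$\|v_t\|\le3\eta\max_{j\le t}\|p_j\|. \tag{8}$$
Every step that does not trigger a restart therefore has length at most $V$, so Lemmas A.2 and A.3 apply.

**A phase that restarts.** Suppose that the restart occurs at step $n<K$. Put $Q=\|p_n\|>K\varepsilon$ and $x^+=\theta_n+v_n/2$. By (8), each of $V$, $\|v_n\|$ and $\|y_t\|$ for $t\le n$ is at most $3\eta Q$.

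For a $C^2$ function $\psi$, integration by parts gives
$$\psi(1)-\psi(0)-\tfrac12\big(\psi'(0)+\psi'(1)\big)=\int_0^1(\tfrac12-a)\big(\psi''(a)-\psi''(\tfrac12)\big)\,da .$$
Apply this to $\mathcal L$ along each step $v_t$ with $t<n$, and use $L_f$-smoothness on the final half step. Summing gives
$$\mathcal L(x^+)-\mathcal L(x)\le\sum_{t=0}^n\langle\nabla\mathcal L(\theta_t),y_t\rangle+\frac{L_f}8\|v_n\|^2+\rho KV^{2+\nu}. \tag{9}$$

We substitute $\nabla\mathcal L(\theta_t)=g_t-e_t-d_t$ and bound the three sums. The momentum updates give
$$g_t=p_t-p_{t-1}=(1-\tfrac\beta2)(q_t-q_{t-1})+\beta\bar q_t,\qquad y_t=-\eta\big(\tfrac12(p_t+p_{t-1})+\bar q_t\big).$$
Telescoping,
$$\sum_{t=0}^n\langle g_t,y_t\rangle=-\frac\eta2Q^2-\frac\eta2\Big(1-\frac\beta2\Big)\|q_n\|^2-\eta\beta\sum_{t=0}^n\|\bar q_t\|^2 .$$
By Lemma A.3 and $18+9\beta\le21$,
$$\Big|\sum_{t=0}^n\langle e_t,y_t\rangle\Big|\le9\zeta\,\eta\beta\sum_{t=0}^n\|\bar q_t\|^2+21\zeta\,\eta Q^2 .$$
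By Lemma A.2, $V\le r$ and (7),
$$\Big|\sum_{t=0}^n\langle d_t,y_t\rangle\Big|+\rho KV^{2+\nu}\le9\eta^2Q^2Kr^\nu(\kappa+\rho)\le\frac{\eta Q^2}8 .$$
Now $9\zeta\le1$ and $21\zeta+\frac98\eta L_f\le\frac\eta8(672h^2\delta+9L_f)\le\frac18$. Inserting these bounds in (9) gives
$$\mathcal L(x^+)-\mathcal L(x)\le-\frac{\eta Q^2}4\le-\frac{\eta K^2\varepsilon^2}4. \tag{10}$$

**A phase that does not restart.** Here $\|\sum_{t<K}g_t\|=\|p_{K-1}\|\le K\varepsilon$. The partial sums of $e$ form the sequence $-E(1-\gamma w)^{-1}wv$, so
$$\Big\|\sum_{t<K}e_t\Big\|\le\frac{SV}\beta=3\zeta K\varepsilon .$$
By (7), $\|d_t\|\le3\eta K\kappa r^\nu\varepsilon\le\varepsilon/24$.

Expand $\nabla\mathcal L$ around $\bar\theta$. The linear terms average to zero and $\|\theta_t-\bar\theta\|\le r$, so
$$\Big\|\nabla\mathcal L(\bar\theta)-\frac1K\sum_{t<K}\nabla\mathcal L(\theta_t)\Big\|\le\rho r^{1+\nu}=\varepsilon .$$
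Together these give $\|\nabla\mathcal L(\bar\theta)\|\le(2+3\zeta+\frac1{24})\varepsilon\le3\varepsilon$.

**Counting iterations.** By (10), there are at most $4\Delta/(\eta K^2\varepsilon^2)$ restarts. Each phase takes at most $\tau+K\le2K$ iterations, and $K\ge\frac12(3\eta\rho r^\nu)^{-1/2}$. Hence
$$T\le2K+\frac{8\Delta}{\eta K\varepsilon^2}\le2K+\frac{16\sqrt3\,\Delta}{\varepsilon^2}\sqrt{\frac{\rho r^\nu}\eta}.$$
Substituting $r$ and $\eta$, and using $16\sqrt3<28$, completes the proof. ∎

## B Dependence on the Partition

*Proof of Corollary 3.2.* Over exact passes with $\theta\in\Theta$, let $C_\sigma$, $L_\sigma$ and $L_{\rm loss}$ bound $|\sigma'|$, $|\sigma''|$ and $\|\nabla^2\mathrm{Loss}\|$. Let $B$ bound every $\|PH^{(\ell-1)}\|_F$, and let $j_\ell$ bound $\|J^{(\ell)}\|_F$. Define
$$c_\ell(u)=B\sum_{i=0}^{\ell-1}(C_\sigma B_Wu)^i,\qquad\Lambda(u)=L_{\rm loss}C_\sigma^2c_L^2+\sum_{\ell=1}^Lj_\ell\big(L_\sigma c_\ell^2+2C_\sigma^2u\,c_{\ell-1}\big).$$
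The polynomial $\Lambda$ has nonnegative coefficients and degree at most $\tau$. Put $u_z=\|P_{in}\|+z\|P_{bd}\|$ and $\bar\Lambda=\Lambda(u_1)$.

For a unit perturbation $\dot\theta$, induction on $\ell$ shows that the norm of the $z^k$-coefficient of $\dot Z^{(\ell)}$ is at most the $z^k$-coefficient of $c_\ell(u_z)$. By (3), $\|A_k\|$ is then at most the $z^k$-coefficient of $\Lambda(u_z)$. We may therefore take $L_f=\bar\Lambda$ and $\delta=\Lambda(u_z)$ with $z=e^{1/h}$.

For part 1, take $h=\max(1,\chi\tau)$. Since $e^{1/h}-1\le2/h$, we obtain $\delta\le(1+2\chi/h)^\tau\bar\Lambda\le e^2\bar\Lambda$.

For part 2, take $h=4$. The matrices $P_{in}$ and $P_{bd}$ have disjoint supports, so $u_z\le(1+\sqrt e)^{1/2}\|P\|_F$ and $C_\sigma B_Wu_z\le0.82$. Hence $c_\ell(u_z)\le6c_\ell(u_1)$. As also $u_z\le2u_1$, we get $\delta\le36\bar\Lambda$. ∎

## C Proof of the Lower Bound

**Theorem C.1 (Lower bound, formal).** *There is an absolute constant $c>0$ with the following property. Fix $\nu\in(0,1]$, $\Delta,\rho>0$, $h\ge1$ and $L_f\ge\delta>0$. For every sufficiently small $\varepsilon$, there is a two-partition GCN, with only its first layer trainable, that satisfies the bounds defining $L_f,\rho,\delta,\Delta$ on the whole parameter space. On this GCN, every zero-respecting pipelined method needs at least*
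$$c\,\big(\sqrt{L_f}+h\sqrt\delta\big)\,\Delta\,\rho^{\frac1{2+2\nu}}\varepsilon^{-\frac{4+3\nu}{2+2\nu}}$$
*iterations to output a point with gradient norm at most $3\varepsilon$.*

The proof combines a chain function with the delay argument of Arjevani et al. (2020). The links of the chain follow Carmon et al. (2020), and the bound without delay for $\nu=1$ is due to Zhou (2026). We claim no novelty for the chain, and give it in full because we need its support structure.

*Proof.* **The chain.** Let $\varsigma$ be the logistic sigmoid. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. Put
$$\varphi(b,a)=\psi(-b)\varsigma(-a)-\psi(b)\varsigma(a).$$
Then $|\varphi|\le1$, $\partial_a\varphi\in[-\frac14,0]$, $\partial_b\varphi\in[-2,0]$ and $\nabla\varphi(0,a)=0$.

For $\theta=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{3n}$, set $b_0=1$ and
$$a_i=\frac1{\sqrt n}\sum_{j\le n}x_{i,j},\qquad b_i=\frac1{\sqrt n}\sum_{j>2n}x_{i,j},$$
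$$f_0(\theta)=3n^2\sum_{i=1}^N\sum_{j<3n}(x_{i,j+1}-x_{i,j})^2+\sum_{i=1}^N\varphi(b_{i-1},a_i).$$
We have $f_0(0)-\inf f_0\le N$. The functionals $a_i,b_i$ with $i\ge1$ are orthonormal, and each occurs in at most one link. The second and third derivatives of $\varphi$ are bounded. Hence, for an absolute $C\ge1$, $\|\nabla^2f_0\|\le Cn^2$ and $\nabla^2f_0$ is $\nu$-Hölder with constant $C$.

Split each $x_i$ into $n+2$ consecutive groups: its first $n$ coordinates, each of its $n$ middle coordinates, and its last $n$ coordinates. If $\theta$ is supported on the first $j$ of the $N(n+2)$ groups, then $\nabla f_0(\theta)$ is supported on the first $j+1$.

**The gradient is large until the last group is reached.** We claim that $b_N=0$ implies $\|\nabla f_0\|>1/20$. We may assume $\|\nabla f_0\|\le1$. Let $i$ be the first index with $|b_i|<1$, so that $|b_{i-1}|\ge1$.

The gradient in $x_i$ is $6n^2\mathsf Lx_i$ plus a vector of norm at most $3$, where $\mathsf L$ is the Laplacian of the path on $3n$ vertices. The least positive eigenvalue of $\mathsf L$ is $4\sin^2(\pi/(6n))\ge n^{-2}$. The component of $x_i$ orthogonal to the constant vector thus has norm at most $2/3$. This gives $|a_i-b_i|\le2\sqrt2/3$, and so $|a_i|<2$.

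Both partial derivatives of $\varphi$ are nonpositive. The derivative of $f_0$ along the positive unit constant vector in block $i$ is therefore at most $-\varsigma'(2)/\sqrt3<-1/20$, which proves the claim.

**Scaling.** Given $L'>0$, put $f(\theta)=60\varepsilon\lambda f_0(\theta/\lambda)$, where
$$\lambda=\Big(\frac{60C\varepsilon}\rho\Big)^{\frac1{1+\nu}},\qquad n=\Big\lfloor\sqrt{\frac{L'\lambda}{60C\varepsilon}}\Big\rfloor,\qquad N=\Big\lfloor\frac\Delta{60\varepsilon\lambda}\Big\rfloor .$$
Then $f$ has gap at most $\Delta$, Hessian norm at most $L'$ and Hessian Hölder constant at most $\rho$. Also $\|\nabla f\|>3\varepsilon$ whenever the last group vanishes. For small $\varepsilon$ and an absolute $c'>0$,
$$Nn\ge c'\sqrt{L'}\,\Delta\,\rho^{\frac1{2+2\nu}}\varepsilon^{-\frac{4+3\nu}{2+2\nu}}. \tag{11}$$

**The GCN.** Take the path on nodes $0,\dots,L$, partitioned by parity. Let $P$ be its normalized adjacency matrix with self-loops, so that $P_{in}$ is diagonal. Node $0$ has the scalar feature $1/(P^L)_{L,0}$, and all other nodes have feature zero. Let $\sigma$ be the identity, let $W^{(1)}=\theta^\top$, and freeze $W^{(\ell)}=I$ for $\ell\ge2$. The loss is $f$ applied to row $L$ of $H^{(L)}$. Then $\mathcal L=f$.

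For a zero-respecting method, induction shows that the rows of $H^{(\ell)}$ with index above $\ell$ always vanish, as do the rows of $J^{(\ell)}$ with index below $\ell$. Consequently:

- for $\ell\ge2$, row $\ell$ of $H^{(\ell)}$ is a buffer row, whose message is a multiple of row $\ell-1$ of $H^{(\ell-1)}$;
- for $\ell<L$, row $\ell$ of $J^{(\ell)}$ is a buffer row, whose message is a multiple of row $\ell+1$ of $J^{(\ell+1)}$;
- $G$ is a multiple of row $1$ of $J^{(1)}$.

None of these operations mixes columns. A coordinate that first becomes nonzero in $J^{(L)}$ thus needs $L-1$ iterations to reach $G$, one more to enter $\theta$, and $L-1$ more to reach the argument of the loss. By the support property of the chain, each new group after the first costs at least $2L-1$ iterations. Reaching the last group takes at least $(2L-1)Nn$ iterations. The same dependence shows that $A_\tau=\nabla^2f$ and that all other $A_k$ vanish.

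Finally, consider two choices:

- $L=1$ and $L'=L_f$;
- $L=\lfloor h/2\rfloor+1$ and $L'=\delta/e$, for which $\tau\le h$ and $2L-1\ge h/2$.

Both satisfy (1) and $\|\nabla^2\mathcal L\|\le L_f$. By (11), they give the terms $\sqrt{L_f}$ and $h\sqrt\delta$, respectively. The harder of the two instances proves the theorem. ∎

For these instances, $\kappa_0$ is bounded independently of $\varepsilon$, $B_W$ and the dimension. Condition (7) therefore holds on them for all small $\varepsilon$, so Theorems A.4 and C.1 match on the same family.
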